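# The multi-terminal vertex separator problem: Facets when Every Cycle Meets a Terminal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(V\cup T,E)$ be a graph with terminal set $T$, and let $P(G,T)$ be the convex hull of the subsets of $V$ whose removal disconnects the terminals from one another. Composition theorems for $P(G,T)$ are known for pieces that share one nonterminal vertex, and for pieces that share only terminals. We ask what happens when the pieces share both, and we answer this when $G[V]$ is a forest. If at most two terminals have more than one neighbor, the terminal tree inequalities give a totally dual integral description. For three terminals, we give a totally dual integral description by paths and 3-edge-colored cubic trees. For four terminals, we give a totally dual dyadic description, and the nonzero numbers that occur as facet coefficients are exactly $2^j$ and $3\cdot 2^j$, $j\ge0$. For five or more terminals, every finite list of positive integers occurs among the coefficients of a single facet. Similar results follow when $G[V]$ is a block graph, and for edge multiway cuts when every cycle meets a terminal.

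*Keywords:* Polytope, vertex separator problem, multiway cut, total dual integrality, facet, composition

## 1. Introduction

Linear descriptions of graph polytopes are often obtained by cutting the graph into small pieces and combining their inequalities. For separation problems, the outcome depends on how the terminals are distributed among the pieces. We study this dependence for the simplest pieces possible.

### The multi-terminal vertex separator problem

Let $G=(V\cup T,E)$ be a graph with a set $T$ of $k$ terminals. A *separator* is a set $S\subseteq V$ such that no component of $G-S$ contains two terminals. The *multi-terminal vertex separator problem* asks for a separator of minimum weight. The convex hull of the incidence vectors of separators is denoted by $P(G,T)$.

Magnouche, Mahjoub and Martin [12] give totally dual integral (TDI) systems for this polytope in star trees and clique stars. They also study two compositions. In a *1-sum*, the pieces have one nonterminal and no terminal in common, and each new facet mixes two old ones. In a *terminal-sum*, they have only terminals in common, and no new facet appears.

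Call $G$ a *mixed sum* of two subgraphs if it is their union and they share at most one nonterminal and any number of terminals. Our question is the following.

*Each of the two compositions keeps the facets under control. What facets do they create when performed at the same time?*

The graphs built from single vertices and edges by mixed sums are those in which $G[V]$ is a forest, that is, every cycle meets a terminal. We call them *$T$-acyclic*. They include all mixed sums of star trees.

### Literature review

The polyhedral study of $P(G,T)$, including the terminal tree inequalities (1) below, is due to Cornaz et al. [7]. Jost and Naves [11] characterize when the path inequalities form a TDI system. The polyhedron of the edge version, the multiway cut problem, was studied by Chopra and Rao [5] and by Cunningham [8]. Formulations with additional labeling variables appear in [2, 3, 4].

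The closest earlier results concern the edge version in $T$-acyclic graphs. This is the small parsimony problem, which is solved by dynamic programming [13]. Erdős and Székely [10] proved a min-max theorem for it, later simplified by Erdős, Frank and Székely [9]. These results certify the optimum for given weights. To our knowledge, the facets have not been classified in either version. A classification by number of terminals has been carried out for a different polyhedron, the Steiner cut dominant [6].

The flows of Section 2.1 are dual solutions of a labeling formulation. Their exactness on forests adapts a standard dynamic programming argument (see [13, 15]). Our contribution is the analysis of the inequalities they produce in the original variables.

### Our contributions

For $T$-acyclic graphs we prove the following. Facet inequalities are written with coprime integer coefficients.

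1. If at most two terminals have more than one neighbor, then for any $k$ the terminal tree inequalities give a TDI description (Theorem 3.1.1). This fails with three such terminals.
2. If $k=3$, paths and *Tait trees* give a TDI description, with coefficients in $\{0,1,2\}$ (Theorem 3.2.1).
3. If $k=4$, an explicit totally dual dyadic description is generated by five local patterns. Every nonzero facet coefficient is $2^j$ or $3\cdot2^j$, and all these numbers occur (Theorems 3.3.1 and 4.2.1).
4. If $k\ge5$, any positive integers $p_1,\dots,p_m$ occur together in one facet, for a graph with $O(k\sum_i(1+\log p_i))$ vertices (Theorem 4.2.1).

The first result contains the TDI theorem of [12] for star trees. Its extension to block graphs contains the one for clique stars.

### Organization of the paper

Section 2 shows that the nontrivial facets come from rigid vector-valued flows. Section 3 derives the three descriptions, and Section 4 constructs facets with prescribed coefficients. Section 5 treats block graphs and edge cuts.

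### Notations and definitions

Graphs are simple, and $N(v)$ is the set of neighbors of $v$. We assume that $k\geq 2$ and that no two terminals are adjacent or have a common neighbor. Then $V$ and all sets $V\setminus\{v\}$ are separators, so $P(G,T)$ is full-dimensional.

The inequalities $0\le x(v)\le1$ are called *trivial*. Supersets of separators are separators. Hence every nontrivial facet has a unique defining inequality $ax\ge b$ in which $a\ge0$ has coprime integer entries. These entries are the *coefficients* of the facet.

For $w\in\mathbb Z_+^V$, let $\tau(w)$ be the minimum weight of a separator. Given valid inequalities $a_ix\ge b_i$ with $a_i\ge0$, a *$w$-packing* is a finitely supported $y\ge0$ with $\sum_i y_ia_i\le w$. Its value $\sum_i y_ib_i$ is at most $\tau(w)$, and the packing is *exact* if equality holds.

**Remark 1.1** Suppose that a family of valid inequalities has an exact $w$-packing for every $w\in\mathbb Z_+^V$. Taking $w=a$ shows that it contains a multiple of every nontrivial facet inequality $ax\geq b$. So, with the trivial inequalities, it describes $P(G,T)$.

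Suppose moreover that the family is finite and has integer data. If the exact packings can be chosen integer, then the family together with $x\ge0$ is TDI. If they can be chosen *dyadic*, that is, with powers of two as denominators, then this system is *totally dual dyadic* in the sense of [1].

A *colored tree* $H$ of $G$ consists of a subtree of $G[V]$, with vertex set $V(H)$, and some edges between $V(H)$ and $T$. Each of these edges receives its own copy of its terminal. This copy is a leaf of $H$, and the terminal is its *color*. Every $v\in V(H)$ must have degree $d_H(v)\ge2$. The number of leaves is denoted by $q(H)$.

A *terminal tree* is a colored tree whose leaves have distinct colors. Deleting $v$ creates at most $d_H(v)-1$ additional components, so each terminal tree gives the valid inequality

$$\sum_{v\in V(H)}(d_H(v)-1)\,x(v)\ \ge\ q(H)-1.\tag{1}$$

For $q(H)=2$, these are the *path inequalities*.

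## 2. $P(G,T)$ in $T$-acyclic graphs

In Sections 2 and 3, $G$ is $T$-acyclic.

### 2.1. Flow inequalities

Let $W=\{y\in\mathbb R^T:\sum_t y(t)=0\}$. For $y\in\mathbb R^T$, let $\bar y$ be the mean of its entries and let $[y]=y-\bar y\mathbf 1\in W$. For $A\subseteq T$, we write $[A]$ for $[\chi^A]$, where $\chi^A$ is the incidence vector, and we abbreviate $[\{1,2\}]$ to $[12]$. Note that $[T\setminus A]=-[A]$.

The set of coordinates at which $y$ is maximum is $\operatorname{top}(y)$. The *width* of $y$ is $\max y-\min y$.

A *flow* $\psi$ assigns a vector $\psi_{uv}\in W$ to each ordered pair of adjacent vertices, so that $\psi_{vu}=-\psi_{uv}$ and

$$\sum_{u\in N(v)}\psi_{uv}=0\qquad\text{for all }v\in V.$$

We say that $u$ *sends* $\psi_{uv}$ to $v$. The flow is *proper* if $t\in\operatorname{top}(\psi_{tv})$ for all $t\in T$ and $v\in N(t)$. Its *gaps* are the numbers $\psi_{uv}(s)-\psi_{uv}(t)$, and it is *integral* if they are all integers. Define

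$$a_\psi(v)=\sum_{u\in N(v)}\max\psi_{uv},\qquad b_\psi=\sum_{t\in T}\sum_{v\in N(t)}\psi_{tv}(t).\tag{2}$$

In each sum, the vectors involved add up to zero. Subtracting a fixed coordinate from every term therefore expresses $a_\psi(v)$ and $b_\psi$ as sums of gaps. So they are integers when $\psi$ is integral. If exactly two edges at $v$ carry nonzero vectors, then $a_\psi(v)$ is their common width.

**Lemma 2.1.1** *For every flow $\psi$, the inequality $a_\psi x\ge b_\psi$ is valid for $P(G,T)$.*

**Proof** Let $S$ be a separator. Label each component of $G-S$ by its terminal, or by any terminal if it has none. Give each edge $e$ the label $\ell(e)$ of an end outside $S$, or any label if both ends are in $S$. Edges inside $V$ cancel in the following sum, so

$$\sum_{v\in V}\sum_{u\in N(v)}\psi_{uv}(\ell(uv))=b_\psi .$$

The inner sum is zero for $v\notin S$ and at most $a_\psi(v)$ for $v\in S$. ■

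**Lemma 2.1.2** *For every $w\in\mathbb Z^V_+$, there is a proper integral flow $\psi$ with $a_\psi\le w$ and $b_\psi=\tau(w)$.*

**Proof** Root each component of $G[V]$. Regard each edge $tv$ with $t\in T$ as joining $v$ to a child that is a leaf of color $t$. Fix an integer $M>w(V)$. For such a leaf $c$, set $f_c(t)=0$ and $f_c(s)=M$ for $s\ne t$. Write $m_c=\min_s f_c(s)$ for every node $c$. For $v\in V$, with sums over the children $c$ of $v$, set

$$f_v(s)=\min\Big\{w(v)+\sum_c m_c,\ \sum_c f_c(s)\Big\}.$$

Thus $f_v(s)$ is the minimum cost of separating the colors in the subtree of $v$ so that $v$ is deleted or reaches no color other than $s$. The sum of $m_r$ over the roots $r$ is $\tau(w)$.

Put $g_c=f_c-m_c\mathbf 1$ and $\rho_v=m_v-\sum_c m_c\ge0$. Then

$$g_v(s)+\rho_v=\min\Big\{w(v),\ \sum_c g_c(s)\Big\},\qquad \sum_{v\in V}\rho_v=\tau(w).\tag{3}$$

We choose integer vectors $0\le h_c\le g_c$ from the roots downwards. At a root $r$, let $h_r=0$. Once $h_v$ is chosen, (3) allows us to choose the vectors of the children, coordinate by coordinate, so that

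$$\sum_c h_c=h_v+\rho_v\mathbf 1 .$$

Let each child $c$ send $-[h_c]$ to its parent. This is an integral flow $\psi$. Since $h_c$ vanishes wherever $g_c$ does, $\psi$ is proper and $\max(-[h_c])=\bar h_c$. Hence

$$a_\psi(v)=\sum_c\bar h_c+\max h_v-\bar h_v=\rho_v+\max h_v\le w(v).$$

Finally, $b_\psi$ is the sum of $\bar h_c$ over the colored leaves. By telescoping, it equals $\sum_v\rho_v=\tau(w)$. ■

### 2.2. Rigid flows

A flow $\eta$ *respects* $\psi$ if $\eta_{uv}$ is constant on $\operatorname{top}(\psi_{uv})$ for every ordered pair $(u,v)$. Then $\eta_{uv}$ is also constant on the set where $\psi_{uv}$ is minimum, and it is zero if $\psi_{uv}=0$. A nonzero flow is *rigid* if only its multiples respect it.

The support of a rigid flow is a colored tree. Indeed, after the terminals are split into leaves, the restriction of the flow to any component of its support respects it.

Let $C(\psi)$ be the cone of flows $\phi$ with $\operatorname{top}(\psi_{uv})\subseteq\operatorname{top}(\phi_{uv})$ for all $(u,v)$. On this cone each function $\max\phi_{uv}$ is linear, and so are $a_\phi$ and $b_\phi$. If $\psi$ is proper, then so is every flow in $C(\psi)$.

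**Lemma 2.2.1** *Every flow $\psi$ is a sum $\sum_i\theta_i\phi_i$, where $\theta_i>0$ and each $\phi_i\in C(\psi)$ is rigid.*

*Moreover, let $R$ be $\mathbb Z$ or the ring of dyadic rationals. Suppose that every rigid flow has a positive multiple, called normalized, whose nonzero gaps are invertible elements of $R$. If the gaps of $\psi$ lie in $R$, then we can take $\phi_i$ normalized and $\theta_i\in R$.*

**Proof** Let $\psi\ne0$. Within the space of flows, $C(\psi)$ is defined by

$$\phi_{uv}(s)-\phi_{uv}(t)\ge0\qquad\text{for all }(u,v),\ s\in\operatorname{top}(\psi_{uv}),\ t\in T.$$

Only the zero flow satisfies all these with equality, so the cone is pointed. Let $\phi$ generate an extreme ray. If $\eta$ respects $\phi$, then $\phi\pm\epsilon\eta\in C(\psi)$ for small $\epsilon>0$, so $\eta$ is a multiple of $\phi$. Thus $\phi$ is rigid.

Take the largest $\theta$ with $\psi-\theta\phi\in C(\psi)$. It is finite because the cone is pointed. It is positive because every defining inequality tight at $\psi$ is tight on the whole cone. It equals a gap of $\psi$ divided by a nonzero gap of $\phi$. Under the additional hypothesis, normalizing $\phi$ therefore gives $\theta\in R$, and the gaps of $\psi-\theta\phi$ stay in $R$.

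In passing from $\psi$ to $\psi-\theta\phi$, no top set shrinks and at least one grows. The lemma follows by induction. ■

Lemmas 2.1.2 and 2.2.1 give exact packings. By Remark 1.1 we obtain the following.

**Theorem 2.2.1** *If $G$ is $T$-acyclic, every nontrivial facet of $P(G,T)$ is defined by $a_\phi x\ge b_\phi$ for some proper rigid flow $\phi$.*

### 2.3. Structural properties

Consider a flow whose support is a colored tree $H$. An edge of $H$ is *plain* if it carries a multiple of some $[A]$. It is *free* if it carries a multiple of $[s]-[t]$ for two terminals $s\neq t$. A *cell* is a component of the graph on $V(H)$ formed by the free edges, possibly a single vertex.

**Lemma 2.3.1** *Let $k\in\{3,4\}$ and let $\psi$ be a rigid flow with support $H$.*

1. *Every edge of $H$ is plain or free. Edges at leaves are plain, and if $k=3$ all edges are plain.*
2. *Up to a scalar, the only linear relation among the vectors entering a cell is that their sum is zero.*

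**Proof** Call a subspace of $W$ a *flat* if it is spanned by vectors of the form $[A]$. Sums of flats are flats.

**Claim 1** *The intersection of two flats is a flat, with one exception. For $T=\{i,j,s,t\}$, the planes $y(i)=y(j)$ and $y(i)+y(j)=0$ meet in the line spanned by $[s]-[t]$.*

*Proof of Claim 1.* Only two distinct planes with $k=4$ need to be considered. The flats of dimension one are the seven lines spanned by

$$[1],\ [2],\ [3],\ [4],\ [12],\ [13],\ [14].$$

They span six planes $y(i)=y(j)$, each containing three of the lines, and three planes $y(i)+y(j)=0$, each containing two.

Two planes of the first kind meet in a line spanned by some $[i]$ or $[ij]$. Two planes of the second kind meet in a line spanned by some $[ij]$. Up to symmetry, the remaining nonexceptional case is $y(1)=y(3)$ and $y(1)+y(2)=0$, which gives $[13]$. ◇

For an edge $uv$ of $H$, let $U_{uv}=U_{vu}$ be the space of vectors of $W$ that are constant on $\operatorname{top}(\psi_{uv})$ and on $\operatorname{top}(\psi_{vu})$. It is a flat. If $k=4$ and it is a plane, then its equation is $y(i)=y(j)$, where $\{i,j\}$ is one of these two top sets.

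Define $L_{uv}=U_{uv}$ if $u$ is a leaf, and otherwise

$$L_{uv}=U_{uv}\cap\sum_{z}L_{zu},$$

where $z$ runs over the neighbors of $u$ in $H$ other than $v$. By induction, $\psi_{uv}\in L_{uv}$.

Also by induction, $L_{uv}$ is a flat. Indeed, in the exceptional case of Claim 1, $\psi_{uv}$ would be a multiple of $[s]-[t]$. Both top sets would then be singletons, so $U_{uv}$ would be $W$ and not a plane.

Unfolding the recursion on both sides of $uv$ extends any $y\in L_{uv}\cap L_{vu}$ to a flow that respects $\psi$. By rigidity,

$$L_{uv}\cap L_{vu}=\mathbb R\,\psi_{uv}.$$

By Claim 1, the edge is plain, or $k=4$ and it is free. If $u$ is a leaf, the intersection is the flat $L_{vu}$, so the edge is plain. This proves the first statement.

Now let $y_1,\dots,y_d$ enter a cell, and suppose $\sum_i\theta_iy_i=0$. Multiply $\psi$ by $\theta_i$ on the $i$th entering edge and on the part of $H$ behind it. Complete this to a flow inside the cell by conservation. Free edges have singleton top sets in both directions, so the new flow respects $\psi$. Hence all $\theta_i$ are equal. ■

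## 3. Total dual integrality and dyadicness

### 3.1. A TDI system for two shared terminals

**Theorem 3.1.1** *Let $G$ be $T$-acyclic, and suppose that at most two terminals have more than one neighbor. Then inequalities (1) and $x\ge0$ form a TDI system. With $x\le1$, they describe $P(G,T)$.*

**Proof** Let $w\in\mathbb Z_+^V$. Name the terminals so that all except $1$ and $2$ have at most one neighbor, and add an isolated terminal $0$. We use the notation of the proof of Lemma 2.1.2 and put $n_c=g_c(0)$. We have $g_c(s)\le n_c$, with equality if the subtree of $c$ has no leaf of color $s$.

We build the packing from the leaves upwards. Each nonroot node $c$ hands to its parent a family $\mathcal O_c$ of $n_c$ trees. Each tree is the union of the paths from the parent to a nonempty set of leaves in the subtree of $c$, and these leaves have distinct colors. The *type* of a tree is the set of its colors that lie in $\{1,2\}$. We maintain two properties:

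(a) for $i=1,2$, exactly $g_c(i)$ trees of $\mathcal O_c$ miss color $i$;

(b) the types $\{1\}$ and $\{2\}$ do not both occur in $\mathcal O_c$.

A colored leaf hands over $M$ copies of its edge. Now let $v\in V$. With sums over its children, set

$$\sigma_s=\sum_c(n_c-g_c(s)),\qquad \nu=\max_s\sigma_s,\qquad \pi=\sum_cn_c-\nu=\min_s\sum_cg_c(s).$$

Each $g_c$ has a zero entry, so $\nu\ge n_c$. For $s\notin\{1,2\}$, at most one term of $\sigma_s$ is nonzero. Therefore $\nu$ is the largest of $\sigma_1$, $\sigma_2$ and the numbers $n_c$.

We distribute the trees received by $v$ into $\nu$ groups. Suppose that $\sigma_1\ge\sigma_2$, the other case being symmetric. By (a), we can pair the trees of type $\{2\}$ with distinct trees of type $\{1\}$. By (b), paired trees come from different children. Put the pairs, the unpaired trees of type $\{1\}$ and the trees of type $\{1,2\}$ into $\sigma_1$ different groups. Then, for each child, put its trees of type $\emptyset$ into distinct groups that it does not yet use. This is possible since $n_c\le\nu$.

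No group is empty, since $\nu$ equals $\sigma_1$ or some $n_c$. The trees in a group come from different children and have disjoint sets of colors. Uniting every group at $v$, two trees at a time, takes $\pi$ merges in total. We distinguish two cases.

*Case 1: $\pi\ge w(v)$.* By (3), $\rho_v=w(v)$ and $g_v=0$. Perform only $w(v)$ of the merges, and set all resulting trees aside.

*Case 2: $\pi<w(v)$.* By (3),

$$\rho_v=\pi,\qquad n_v=\min\{w(v)-\pi,\nu\},\qquad g_v(s)=\min\{n_v,\nu-\sigma_s\}.$$

Perform all merges. The types of the $\nu$ resulting trees form a chain under inclusion, and exactly $\nu-\sigma_i$ of the trees miss color $i$, for $i=1,2$. Extend $n_v$ trees of smallest types to the parent of $v$, and set the others aside. Then (a) and (b) hold for $v$. If $v$ is a root, set all trees aside.

In both cases, $\rho_v$ merges take place at $v$. The sum of $d_H(v)-1$ over all trees $H$ containing $v$ is at most $\rho_v+n_v\le w(v)$.

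At the end, discard the trees with one colored leaf, and prune each other tree to the smallest subtree containing its colored leaves. This gives an integer $w$-packing of terminal trees. A tree with $q$ colored leaves was made by $q-1$ merges, so the value is $\sum_v\rho_v=\tau(w)$. Remark 1.1 completes the proof. ■

### 3.2. A TDI system for three terminals

Let $T=\{1,2,3\}$. For a colored tree $H$, let $H^*$ be obtained by suppressing the vertices of degree two. We call $H$ a *Tait tree* if

- its maximum degree is three,
- the leaves of $H^*$ all lie in the same class of its bipartition, and
- the edges of $H^*$ can be properly colored with $T$ so that each leaf has the color of its edge.

Let $Z(H)$ be the class of $H^*$ that contains no leaf. The *Tait tree inequality* is

$$x(V(H))+x(Z(H))\ \ge\ \tfrac23\,q(H).\tag{4}$$

To see that it is valid, send $[t]$ along each edge of $H^*$ of color $t$, towards its end in $Z(H)$. Since $\max[t]=2/3$ and $\max(-[t])=1/3$, the inequality of this flow is (4).

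With three leaves, (4) is a star tree inequality. The next Tait tree has six leaves. It consists of three paths, one for each pair of terminals, each joined by a further path to a common new vertex.

**Theorem 3.2.1** *Let $G$ be $T$-acyclic with $k=3$. The path inequalities, inequalities (4) and $x\ge0$ form a TDI system. With $x\le1$, they describe $P(G,T)$.*

**Proof** By Lemma 2.3.1, the nonzero vectors entering a nonterminal in the support of a rigid flow are either two opposite vectors or $\lambda[1],\lambda[2],\lambda[3]$ for some real $\lambda\neq0$. So every rigid flow can be normalized to carry a vector $\pm[t]$ on each edge of its support.

Let $\|\psi\|$ be the sum over all edges of the width of $\psi$. Given $w\in\mathbb Z_+^V$, choose a proper integral flow with $a_\psi\le w$ and $b_\psi\ge\tau(w)$ that minimizes $\|\psi\|$. By Lemma 2.2.1, $\psi$ is a sum of normalized rigid flows of $C(\psi)$, with repetitions allowed. The quantities $a$, $b$ and $\|\cdot\|$ are additive over this sum. It remains to show that each summand $\phi$ gives a path inequality or an inequality (4).

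Let $H$ be the support of $\phi$. If $H$ is a path, its ends send $[A]$ and $[T\setminus A]$ for some $A$. By properness, they have different colors and $b_\phi=1$. So we obtain a path inequality.

Otherwise, orient and color each edge of $H^*$ so that an edge of color $t$ carries $[t]$ in its direction. Every inner vertex is a source or a sink and sees all three colors.

**Claim 1** *Every leaf of $H^*$ is a source.*

*Proof of Claim 1.* Suppose that a leaf $p$ of color $t$ is a sink, and let $i$ be the color of its edge. Then $p$ sends $-[i]$, so $t\ne i$. Let $j$ be the third terminal.

Follow from $p$ the maximal path $K$ whose edges are alternately colored $i$ and $j$. It contains an edge of color $j$ and ends at another leaf $p'$, of color $t'$. Its edges of color $i$ point towards $p$, and those of color $j$ point away from $p$.

Obtain $\phi'$ from $\phi$ by sending an additional $[j]$ along $K$ from $p'$ to $p$. The edges of $K$ of color $j$ now carry zero, and those of color $i$ carry $[ij]=-[t]$ towards $p$. Every nonterminal on $K$ now has coefficient at most one. Hence $a_{\phi'}\le a_\phi$ and $\|\phi'\|<\|\phi\|$. As $t\ne j$, we also have

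$$b_{\phi'}-b_\phi=[j](t')-[j](t)\ge0 .$$

The flow $\phi'$ is integral. It is also proper: $p$ sends $[t]$, and either $p'$ sends zero, or $t'=i$ and $p'$ sends $[ij]$.

Sums of proper flows are proper, and $a$ and $\|\cdot\|$ are subadditive. So replacing $\phi$ by $\phi'$ in the sum contradicts the choice of $\psi$. ◇

By Claim 1 and properness, each leaf has the color of its edge. The sources and the sinks are the two classes of $H^*$. Thus $H$ is a Tait tree and $\phi$ gives (4). ■

This yields the following min-max relation.

**Corollary 3.2.1** *In a $T$-acyclic graph with three terminals and weights $w\in\mathbb Z_+^V$, the minimum weight of a separator equals the maximum value of an integer $w$-packing of paths and Tait trees. A path has value $1$. A Tait tree $H$ has value $2q(H)/3$ and uses the vertices of $Z(H)$ twice.*

### 3.3. A totally dual dyadic system for four terminals

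Let $T=\{1,2,3,4\}$, and consider the following identities, where $\emptyset\ne A\ne T$:

$$\begin{aligned}
&[A]+[T\setminus A]=0,\\
&[1]+[2]+[34]=0,\\
&[1]+[2]+[3]+[4]=0,\\
&[12]+[13]+[4]+[234]=0,\\
&[12]+[13]+[23]+2[4]=0.
\end{aligned}\tag{5}$$

Here $2[4]$ counts as one term. Up to permutation and complementation, these are the nontrivial minimal balanced collections on four elements, known from cooperative game theory [14].

A flow is *elementary* if it has the following properties.

- Its support is a colored tree whose edges are plain or free, and the edges at leaves are plain.
- For each cell, the entering vectors are the terms of one identity (5), up to a permutation of $T$, multiplied by a common factor $\pm2^j$ with $j\in\mathbb Z_+$.
- At least one cell has $j=0$.

Elementary flows are integral. The exponents of adjacent cells differ by at most one, so there are finitely many elementary flows.

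**Theorem 3.3.1** *Let $G$ be $T$-acyclic with $k=4$. The inequalities $a_\phi x\ge b_\phi$ of the proper elementary flows and $x\ge0$ form a totally dual dyadic system. With $x\le1$, they describe $P(G,T)$.*

*Every nonzero $a_\phi(v)$ is of the form $2^j$ or $3\cdot2^j$, and it is a power of two if $v$ has degree two. In particular, every nonzero facet coefficient is of the form $2^j$ or $3\cdot 2^j$.*

**Proof** Let $\psi$ be rigid. By Lemma 2.3.1, the vectors entering a cell lie on the seven lines listed in its proof and are minimally dependent. There are at most four of them.

Two such vectors give the first identity (5). Three lie on distinct lines in a plane $y(i)=y(j)$ and give the second. Four lie on distinct lines, no three of them coplanar. We count how many of these four lines are spanned by a singleton $[t]$. There is at least one, as only three other lines exist.

- Four singleton lines give the third identity.
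- Exactly three are impossible, since each other line is coplanar with two of them.
- Two, say $[1]$ and $[4]$, exclude $[14]$ and give the fourth identity.
- One gives the fifth identity.

So the vectors entering each cell $C$ are the terms of an identity multiplied by $\pm\lambda_C$, for some $\lambda_C>0$. Each has width $\lambda_C$ or $2\lambda_C$. The factors of adjacent cells therefore have ratio $1/2$, $1$ or $2$. Dividing $\psi$ by the smallest $\lambda_C$ makes it elementary.

Now let $\phi$ be elementary, and let $v$ lie in a cell with factor $\pm\lambda$. The edges of the support at $v$ partition the terms of the cell into groups, and each edge brings the sum of its group to $v$. Hence $a_\phi(v)$ is a positive integer multiple of $\lambda$, and it is at most the sum of the maxima of the terms. For the identities (5), these sums are $1,2,3,2,3$. For their negatives, they are $1,1,1,2,2$. Thus

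$$a_\phi(v)\in\{\lambda,2\lambda,3\lambda\}.$$

A free edge of the cell has two terms on each side, since otherwise it would be plain. So its width is at most $3\lambda$. It carries $c([s]-[t])$, where $c$ is a positive integer multiple of $\lambda$, and this vector has width $2c$. Therefore $c=\lambda$.

It follows that every nonzero gap of $\phi$ is a power of two up to sign. This proves the statement on vertices of degree two. It also allows us to apply Lemma 2.2.1 over the dyadic rationals to the flow of Lemma 2.1.2, which gives a dyadic exact packing. We conclude by Remark 1.1, noting that the numbers $2^j$ and $3\cdot 2^j$ form a set closed under taking divisors. ■

## 4. Facet composition

### 4.1. Facets from rigid flows

Flows can be defined on any tree with at least one inner vertex, by requiring conservation at the inner vertices. Rigidity does not depend on the colors of the leaves.

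A *gadget* is such a tree with a rigid flow $\psi$, nonzero on every edge, in which each leaf sends a vector $\lambda[A]$ with $\lambda>0$. We call $\lambda$ the *weight* of the leaf. The *graph of the gadget* is obtained in three steps.

1. To each leaf sending $\lambda[A]$, attach one new leaf of color $t$ for every $t\in A$, and let it send $\lambda[t]$.
2. Subdivide every edge once. Let $X$ be the set of subdivision vertices.
3. Identify the leaves of color $t$ into the terminal $t$.

The resulting graph $G$ is $T$-acyclic. The extended flow, still denoted by $\psi$, is rigid, because the vectors $[t]$, $t\in A$, are linearly independent for $A\neq T$.

**Lemma 4.1.1** *The inequality $a_\psi x\ge b_\psi$ defines a facet of $P(G,T)$, and every leaf weight of the gadget is a value of $a_\psi$ on $X$. The inequality also defines a facet of the face $\{x\in P(G,T):x(v)=0\text{ for }v\notin X\}$.*

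**Proof** Call the neighbors of terminals *ports*, and let $\Pi\subseteq X$ be the set of ports. A port $p\in N(t)$ receives $a_\psi(p)[t]$ from $t$. This proves the statement on weights.

Call $\alpha\in\mathbb R^V$ *even* if $\alpha(N(t))$ has the same value $D$ for all $t\in T$. For such an $\alpha$, there is a unique flow $\eta$ with $\eta_{tp}=\alpha(p)[t]$ for all $t$ and $p\in N(t)$. The vector $a_\psi$ is even, its flow is $\psi$, and for it $b_\psi=(k-1)D$.

We use two kinds of separators. The first is $S_t=\Pi\setminus N(t)$. For even $\alpha$, it has weight $(k-1)D$.

For the second, take $v\in V\setminus\Pi$ and a terminal $t_u$ for each $u\in N(v)$. Let $B_u$ be the component of $G[V]-v$ containing $u$. Let $S$ consist of $v$ and, for each $u$, the ports of $B_u$ outside $N(t_u)$. This is a separator. Put $\mu_u(t)=\alpha(B_u\cap N(t))$. For even $\alpha$, we have $\eta_{uv}=[\mu_u]$ and $\sum_u\bar\mu_u=D$. Hence

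$$\alpha(S)=\alpha(v)+kD-\sum_u\mu_u(t_u)=(k-1)D+\alpha(v)-\sum_u\eta_{uv}(t_u).\tag{6}$$

Taking $\alpha=a_\psi$ shows that all $S_t$ are tight, and that $S$ is tight whenever $t_u\in\operatorname{top}(\psi_{uv})$ for all $u$.

Now let $\alpha x=\beta$ hold for all tight separators. The sets $S_t$ show that $\alpha$ is even and $\beta=(k-1)D$. By (6), for $v\in V\setminus\Pi$,

$$\alpha(v)=\sum_u\eta_{uv}(t_u)\qquad\text{for all choices }t_u\in\operatorname{top}(\psi_{uv}).\tag{7}$$

Varying one $t_u$ shows that $\eta_{uv}$ is constant on $\operatorname{top}(\psi_{uv})$. At a vertex $v\in X\setminus\Pi$, which has degree two, this covers both directions of both edges. On the edges at a port, $\eta$ is a multiple of $\psi$ by construction. Every edge has an end in $X$, so $\eta$ respects $\psi$.

By rigidity, $\eta=\theta\psi$ for some $\theta$. The definition of $\eta$ and (7) then give $\alpha=\theta a_\psi$, so the inequality defines a facet.

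The face in the last statement is full-dimensional in $\mathbb R^X$. The same argument applies to it using only $v\in X$, since the separators involved are then contained in $X$. ■

The flow of a Tait tree is rigid. Indeed, a flow that respects it is a multiple of it on each edge, and conservation makes all the multipliers equal. So every Tait tree is a gadget. The one with six leaves gives a facet whose support is not that of a terminal tree. Hence the number two in Theorem 3.1.1 cannot be replaced by three.

### 4.2. Facets with prescribed coefficients

In the construction below, four terminals double a quantity repeatedly along a path. A fifth terminal collects one binary digit at each step.

**Theorem 4.2.1**

1. *Let $k\ge5$ and let $p_1,\dots,p_m$ be positive integers. There is a $T$-acyclic graph with $k$ terminals and $O(k\sum_i(1+\log p_i))$ vertices whose polytope has a facet with $1,p_1,\dots,p_m$ among its coefficients.*
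2. *For every $n\ge1$, there is a $T$-acyclic graph with four terminals and $O(n)$ vertices whose polytope has a facet with all the numbers $2^i$ and $3\cdot2^i$, $0\le i<n$, among its coefficients.*

**Proof** Let $k=5$, and consider first one integer $p$. Write $p=\sum_{i<n}\epsilon_i2^i$ with its $n$ binary digits, and let $r_i=p\bmod 2^i$. Take a path $u_0,v_0,u_1,v_1,\dots,v_{n-1},u_n$ and attach leaves as follows.

| Vertex | Vectors sent by its leaves |
|---|---|
| $u_0$ (one extra leaf, the *handle*) | $[12]$ |
| $u_i$, $0\le i<n$, $\epsilon_i=0$ | $2^i[13]$ and $2^i[23]$ |
| $u_i$, $0\le i<n$, $\epsilon_i=1$ | $2^i[13]$ and $2^i[235]$ |
| $v_i$, $0\le i<n$ | $2^{i+1}[1245]=-2^{i+1}[3]$ |
| $u_n$ | $p[34]$ and $(2^n-p)[345]$ |

By induction, conservation gives

$$\psi_{u_iv_i}=2^{i+1}[123]+r_{i+1}[5],\qquad \psi_{v_iu_{i+1}}=2^{i+1}[12]+r_{i+1}[5].$$

The vectors entering $u_n$ add up to $2^n[12345]=0$, so $\psi$ is an integral flow. Since $0\le r_{i+1}<2^{i+1}$, the first displayed vector is maximum on $\{1,2,3\}$, and the second is minimum on $\{3,4\}$.

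**Claim 1** *The flow $\psi$ is rigid.*

*Proof of Claim 1.* Let $\eta$ respect $\psi$. On each leaf edge, $\eta$ is a multiple of $\psi$. After subtracting a multiple of $\psi$, we may assume that $\eta$ vanishes on the handle edge.

Suppose that $\eta$ vanishes on the edge preceding $u_i$, where $i<n$ and this edge is the handle edge for $i=0$. Up to a common additive constant, the first three coordinates of $\eta_{u_iv_i}$ are $\alpha,\beta,\alpha+\beta$, where $\alpha$ and $\beta$ come from the two leaves at $u_i$. These coordinates must be equal, so $\alpha=\beta=0$.

Then $\eta_{v_iu_{i+1}}$ is a multiple of $[3]$ that is constant on $\{3,4\}$. So it is zero. By induction, $\eta$ vanishes except possibly on the two leaf edges at $u_n$. It vanishes there too, as $[34]$ and $[345]$ are independent. ◇

We have obtained a gadget with a leaf of weight $p$ at $u_n$, and with leaves sending $[12]$ and $[13]$ at $u_0$.

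Negating the flow of a gadget, or permuting $T$, gives a gadget with the same leaf weights. Also, if two gadgets have leaves sending opposite vectors, we can delete these leaves and join their neighbors. The result is a gadget. Indeed, a flow that respects it is a multiple of it on each side, and the two multipliers agree on the new edge.

Take the gadgets for $p_1,\dots,p_m$. After a suitable negation and permutation, join the handle of each one after the first to the leaf of the preceding one that originally sent $[13]$. The resulting integral gadget has leaves of weights $1,p_1,\dots,p_m$. By Lemma 4.1.1, its graph has a facet $a_\psi x\ge b_\psi$ in which these numbers occur. As $1$ is among them, the entries of $a_\psi$ are coprime.

For $k>5$, use the same construction with the symbol $4$ standing for all terminals other than $1,2,3,5$. The bound on the number of vertices is immediate. This proves the first statement.

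For the second, delete terminal $5$, set all $\epsilon_i$ and $r_i$ to zero, and give $u_n$ a single leaf sending $2^n[34]$. The proof of Claim 1 still applies. The leaf weights include $2^i$ for $0\le i<n$. The vectors entering $u_i$ are $2^i$ times the terms of the last identity (5), so $a_\psi(u_i)=3\cdot2^i$. ■

Large coefficients also force large denominators in the dual.

**Corollary 4.2.1** *Let $p\ge2$ be an integer. Suppose that $k\ge5$, or that $k=4$ and $p$ is a power of two. There are a $T$-acyclic graph with $k$ terminals and a weight vector $w\in\mathbb Z_+^V$ for which the exact packing of nontrivial facet inequalities, written with coprime coefficients, is unique and has an entry $1/p$.*

**Proof** Theorem 4.2.1 gives a facet $ax\ge b$ with a port $v$ of coefficient $p$ and another port of coefficient $1$. Add a vertex $v'$ with the same two neighbors as $v$. Let $a^1$ extend $a$ by $a^1(v')=0$, and let $a^2$ be obtained from $a^1$ by exchanging $v$ and $v'$. Both $a^1x\ge b$ and $a^2x\ge b$ are valid.

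Extend each old tight separator by $x(v')=x(v)$. These points are tight for both inequalities and span an affine space of codimension two. Adding $v'$ to an old tight separator that avoids $v$ gives a point tight for $a^1$ only. Together with the symmetric point, this shows that both inequalities define facets.

The two facets meet in a face of codimension two, which lies in no other facet. This is the optimal face for the integer vector

$$w=\tfrac1p\,a^1+\tfrac{p-1}{p}\,a^2 .$$

No coordinate vanishes identically on this face. By complementary slackness, the displayed combination is the only exact packing. ■

So the system of facet inequalities need not be TDI for four terminals, and need not be totally dual dyadic for five.

## 5. Block graphs and edge cuts

A *block graph* is a graph whose blocks are complete. In any graph built by mixed sums from star trees and clique stars, $G[V]$ is a block graph.

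Given $G$ such that $G[V]$ is a block graph, replace the edges of each block with at least three vertices by a star with a new center. The resulting graph $\hat G$ is $T$-acyclic, and its terminals keep their degrees.

**Corollary 5.0.1** *Suppose that $G[V]$ is a block graph. Under their respective hypotheses on the terminals, the systems of Theorems 3.1.1, 3.2.1 and 3.3.1 for $\hat G$, with the terms of the new vertices deleted, describe $P(G,T)$. The stated dual properties and restrictions on facet coefficients remain valid.*

**Proof** A subset of $V$ is a separator of $G$ if and only if it is a separator of $\hat G$. So the shortened inequalities are valid. Given $w$, assign a weight greater than $w(V)$ to each new vertex. This leaves $\tau(w)$ unchanged, and an exact packing for $\hat G$ gives one for $G$. Apply Remark 1.1. ■

The *multiway cut polytope* of a graph is the convex hull of the incidence vectors of the edge sets that meet every path between distinct terminals.

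**Corollary 5.0.2** *Consider graphs in which the terminals are pairwise nonadjacent and every cycle meets a terminal. The nontrivial facets of their multiway cut polytopes have the following properties.*

1. *If at most two terminals have degree greater than one, each facet is $x(E(H))\ge q(H)-1$ for a terminal tree $H$.*
2. *If $k=3$, each facet is a path inequality or $x(E(H))\ge\frac23q(H)$ for a Tait tree $H$.*
3. *If $k=4$, the nonzero coefficients that occur are exactly the powers of two.*
4. *If $k\ge5$, every finite list of positive integers occurs among the coefficients of one facet.*

*In the first two cases, the listed inequalities and $x\ge0$ form a TDI system.*

**Proof** Subdivide every edge once. The edge sets in question correspond to the separators that consist of subdivision vertices. Argue as in Corollary 5.0.1, giving a large weight to the original nonterminals and deleting their terms. The remaining vertices have degree two, so Section 3 gives the descriptions and the restriction on coefficients.

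The existence statements follow from the gadgets of Theorem 4.2.1 and the last part of Lemma 4.1.1. ■

## 6. Conclusion

We have studied the separator polytope when pieces may share a nonterminal and several terminals at once. When $G[V]$ is a forest or a block graph, two shared terminals create no new type of facet, and three terminals require one new family. With four terminals the coefficients can be exponentially large, but they are of the form $2^j$ or $3\cdot2^j$. With five terminals they can be prescribed arbitrarily.

Two questions remain open. First, Theorems 3.2.1 and 3.3.1 count all terminals, whereas Theorem 3.1.1 counts only those with several neighbors. We do not know the facet coefficients when three terminals are shared and arbitrarily many are pendant. Second, the thresholds may be different when $G[V]$ has cycles as blocks. The first case to examine is a cactus with three terminals.
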